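\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\cd}[1]{\mathtt{#1}}

\begin{document}
\title{Equivalence of Equality-Free Memoizing Programs Is Decidable
if Matrix Identities Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Equivalence of Memoizing Programs}
\institute{}
\maketitle

\begin{abstract}
We study equivalence of \emph{memoizing} programs: deterministic,
non-recursive programs over uninterpreted functions and relations that
do not test equality and never recompute a term after dropping it. The
class contains the liberal schemas introduced by Paterson in 1967. We
prove that equivalence is decidable for the whole class, assuming that
polynomial identities of $d\times d$ matrices need algebraic branching
programs of superpolynomial size, at a computable rate. This is a weak
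form of a conjecture of Bogdanov and Wee. With no assumption, we prove
decidability for memoizing programs whose computations branch along a
single path, such as single-pass programs over one list of lists. The
general problem remains open unconditionally.
\end{abstract}

\section{Introduction}

Often the simplest specification of a program is another program. A
compiler must preserve the meaning of its input, and a synthesizer may
be asked to complete a sketch so that it matches a reference
implementation~\cite{sketch}. Both tasks rest on deciding whether two
programs are equivalent.

For programs over uninterpreted functions and relations, this was the
central question of the theory of program schemas. It is undecidable in
general~\cite{LPP}. The proof uses programs that compute the same terms
twice, and Paterson~\cite{Paterson} singled out the \emph{liberal}
schemas, which never do so. Equivalence is known to be decidable for
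several subclasses (Section~\ref{sec:related}). One of them is the class
of deterministic multitape automata, settled by Harju and Karhum\"aki
in 1991~\cite{HK}. To our knowledge, the problem for all liberal schemas
is still open.

The same restriction has returned in verification. Mathur, Madhusudan
and Viswanathan~\cite{MMV} proved that assertions are decidable for
\emph{coherent} programs. Krogmeier, Mathur, Murali, Madhusudan and
Viswanathan~\cite{KMMMV} proved that synthesis of coherent programs from
a grammar with assertions is decidable. When equality is never tested,
coherence comes down to being \emph{memoizing}: a term may be recomputed
only while a variable still holds it. These results do not cover
reference implementations. If two memoizing programs are run one after
the other, the second recomputes what the first has dropped.

\emph{We show that equivalence of equality-free memoizing programs, and
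hence of liberal schemas, is decidable if a conjectured lower bound in
algebraic complexity holds. There is no restriction on the flowchart,
the arities, or the number of variables.}

The lower bound concerns noncommutative polynomials that vanish on all
$d\times d$ matrices. Bogdanov and Wee~\cite{BW} conjectured that
algebraic branching programs for nonzero polynomials of this kind have
size exponential in $d$. We need only an effective superpolynomial
bound. We do not prove that bound, so we do not settle the problem
outright. The reduction itself is unconditional: undecidability for any
fixed signature and set of variables would give identities of
polynomial size for infinitely many $d$.

The proof turns the difference of two programs into a weighted automaton
that generates trees, working at boundedly many leaves at a time. The
programs are equivalent exactly when every tree gets weight zero, for
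each of finitely many such automata. Suppose the smallest tree of
nonzero weight has $n$ vertices. We construct a weighted tree automaton
of small dimension that still detects a nonzero sum at size $n$. The
Cayley--Hamilton theorem then gives a smaller tree of nonzero weight.
The main tool is a lemma on polynomials of bounded width: if such a
polynomial is nonzero, it stays nonzero when its arguments take only
polylogarithmically many distinct values.

\subsubsection*{Combs and Reference Implementations.}
The reduction to trees also gives an unconditional result. Equivalence
is decidable for memoizing programs whose computed terms branch along a
single path, apart from twigs of bounded depth. Such a program may
traverse a list of lists, together with any number of flat lists, and
may postpone and interleave the inner traversals freely. We also draw
the consequence for synthesis from a reference implementation.

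\section{Examples}

We write $\cd{walk}(x)$ for
$\kw{while}\ \neg\cd{nil}(x)\ \{x:=\cd{next}(x)\}$.

\begin{example}\label{ex:sum}
Consider the following program, with output $z$.
\[
\begin{array}{l}
\kw{while}\ \neg\cd{nil}(x)\ \{x:=\cd{next}(x);\ z:=\cd{next}(z)\};\\
\kw{while}\ \neg\cd{nil}(y)\ \{y:=\cd{next}(y);\ z:=\cd{next}(z)\}
\end{array}
\]
Exchanging the loops gives an equivalent program. Both programs are
memoizing, but they pair the cells of $z$ with different cells of $x$
and $y$.
\end{example}

\begin{example}\label{ex:comb}
Let $x$ point to a list whose cells point to inner lists. The two
programs below have no output. Each halts exactly when the outer list,
all inner lists, and one further list $w$ are finite.
\[
\begin{array}{l@{\qquad}|@{\qquad}l}
\cd{walk}(w); & \kw{while}\ \neg\cd{nil}(x)\ \{\\
\kw{while}\ \neg\cd{nil}(x)\ \{ & \quad y:=\cd{down}(x);\\
\quad y:=\cd{down}(x); & \quad \kw{if}\ \cd{big}(x)\ \kw{then}\ \cd{swap}(y,w);\\
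\quad \cd{walk}(y); & \quad \cd{walk}(y);\ x:=\cd{next}(x)\ \};\\
\quad x:=\cd{next}(x)\ \} & \cd{walk}(w)
\end{array}
\]
The second program can put an inner list aside for arbitrarily long. So
we cannot concatenate the inner lists on one tape that both programs
read from left to right. This is the main obstacle to using the multitape
theorem directly.
\end{example}

\begin{example}\label{ex:div}
The programs $\cd{walk}(x)$ and $\kw{skip}$, with no output, are
inequivalent. They differ only when $\cd{nil}$ fails on the whole
infinite sequence of terms $x,\cd{next}(x),\dots$. A finite description
of a counterexample must allow for this.
\end{example}

\section{Preliminaries}

\subsubsection*{Syntax.}
Let $\Sigma$ be a finite signature of function and relation symbols, and
$V$ a finite set of variables. For each $x\in V$, a constant
$\widehat x\in\Sigma$ names its initial value. A \emph{program} is a
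finite deterministic flowchart with instructions
\[
x:=y,\qquad x:=f(\bar z),\qquad \kw{test}\ R(\bar z),\qquad \kw{halt}.
\]
An assignment has one successor and a test has two. A program begins
with the assignments $x:=\widehat x$ and has a list of distinct output
variables. Equality is not available as a test, except in
Section~\ref{sec:undec}. We write $[m]=\{1,\dots,m\}$, and logarithms
are binary.

\subsubsection*{Executions and Semantics.}
An \emph{execution} is a finite or infinite path from the start of the
flowchart. Along it, variables hold ground terms. A \emph{node} is a
ground term or a ground atom $s(t_1,\dots,t_r)$, and $t_1,\dots,t_r$ are
its \emph{arguments}. Every test and every assignment $x:=f(\bar z)$
\emph{computes} a node. A first-order model determines one maximal
execution, and the prefixes of such executions are \emph{feasible}.

\begin{definition}
A program is \emph{memoizing} if, whenever a feasible execution computes
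a term that it computed earlier, some variable holds that term.
\end{definition}

Tests may be repeated freely. Every liberal schema is memoizing.

\subsection{The Equivalence Problem}

\begin{definition}
Two programs with the same number of outputs are \emph{equivalent} if,
on every model, either both diverge or both halt with the same output
values.
\end{definition}

A \emph{Herbrand model} has the ground terms as its universe and is
given by the truth values of the atoms. Every model induces a Herbrand
model with the same executions. Hence it suffices to compare programs on
Herbrand models~\cite{LPP}.

\subsection{Matrix Identities}

An \emph{algebraic branching program} (ABP) is an acyclic graph with a
source and a sink. Its edges carry rational polynomials of degree at
most one in noncommuting variables. It computes the sum, over all paths
from source to sink, of the ordered product of the labels. Its size is
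its number of vertices. Let $\sigma(d)$ be the least size of an ABP for
a nonzero polynomial that vanishes whenever its variables are replaced
by rational $d\times d$ matrices.

\medskip\noindent\textbf{Hypothesis H.}
\emph{There is a computable function $d_0$ such that $\sigma(d)>d^c$ for
all $c\in\mathbb N$ and all $d\ge d_0(c)$.}
\medskip

The conjecture of Bogdanov and Wee~\cite{BW} gives
$\sigma(d)=2^{\Omega(d)}$ and so implies H. Restricting to homogeneous
ABPs changes $\sigma$ only polynomially, because the homogeneous
components of an identity are identities.

\section{Undecidability with Equality Tests}\label{sec:undec}

Coherent programs may test equality, provided they do so
early~\cite{MMV}. The following simple observation explains why we
exclude such tests.

\begin{proposition}
Equivalence of coherent programs with equality tests is undecidable.
\end{proposition}

\begin{proof}
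It is undecidable whether a deterministic automaton with two one-way
heads on a common binary tape accepts some tape~\cite{LPP}. Let $P$
simulate such an automaton with variables $x,y$ as heads, a function
$\cd{next}$, and a relation $\cd{bit}$ tested once per head and cell.
It halts exactly on acceptance. Let $P'$ diverge if initially $x=y$,
and run $P$ otherwise. Both are coherent: no execution computes a node
twice, and nothing is computed after assuming $x=y$. They are equivalent
exactly when $P$ halts on no model with $\widehat x=\widehat y$, that
is, when no tape is accepted.\qed
\end{proof}

\section{Equivalence of Memoizing Programs}

This section proves the main result, Theorem~\ref{thm:main}. All of its
lemmas are unconditional.

\subsection{Normal Programs}

A program is \emph{normal} if no execution computes a node twice. All
executions of a normal program are feasible. The next lemma adapts
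Paterson's transformation of liberal schemas~\cite{Paterson}.

\begin{lemma}\label{lem:normal}
It is decidable whether a program is memoizing. From two memoizing
programs one can construct two normal programs, over the same variables
and with one new relation symbol, that halt on the same Herbrand models
if and only if the given programs are equivalent.
\end{lemma}

\begin{proof}
Record in the control state which variables hold equal terms. For each
symbol $s$ and tuple $\bar t$ of held terms, record whether $s(\bar t)$
has been computed. If so, record its truth value, or a variable holding
it, or that it has been dropped.

Up to the first violation of the memoizing condition, a dropped term
never returns. So the arguments of a recomputed node have been held
since it was first computed, and the record is exact. Replace repeated
tests by jumps and repeated assignments by copies. The remaining tests
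concern new atoms, so all paths up to a first violation are feasible.
Thus the program is memoizing exactly when no reachable state computes a
term recorded as dropped. In that case the new program is normal.

Finally, before halting, test a new relation on the outputs and diverge
if it is false. Distinct tuples of terms are separated by some
interpretation of this relation.\qed
\end{proof}

From now on $P_1,P_2$ are normal, and we compare only their halting.

\subsection{Overview of the Decision Procedure}

We reduce to a zero test for the following automata.

\begin{definition}
A \emph{tree generator} with $K$ slots over a finite ranked alphabet
$\Gamma$ has a finite set $Q$ of states, rational initial and final
weights, and rationally weighted transitions
$(q,s,a,s_1,\dots,s_r,q')$, where $a\in\Gamma$ has rank $r$.

A run starts with one open slot, which stands for the root. The
transition \emph{expands} the vertex in the open slot $s$. It labels the
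vertex $a$, closes $s$, and then opens the distinct closed slots
$s_1,\dots,s_r$ for the children. The run ends when all slots are closed,
and its weight is the product of the weights used. We write $F(t)$ for
the sum of the weights of the runs that produce the tree $t$.
\end{definition}

Different runs may build the same tree in very different orders.
Sections~\ref{sec:patch} and~\ref{sec:trees} reduce equivalence to
questions of the form ``is $F$ identically zero?''.
Sections~\ref{sec:few} and~\ref{sec:small} bound the size of a smallest
tree with $F(t)\ne0$, unless a matrix algebra has a small identity.

Both parts use the same decomposition. Suppose the vertices of a tree
are created one at a time, parents before children. The \emph{main
child} of an inner vertex is the child whose subtree is finished last.
A \emph{thread} is a maximal path in which each vertex is followed by
its main child. Threads partition the tree. The last vertex of a thread
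is the last one created in the subtree of its first vertex. A thread
\emph{hangs} from the parent of its first vertex, and from the thread
containing that parent.

\subsection{Patched Models}\label{sec:patch}

A \emph{table} interprets every symbol, including every relation symbol,
as an operation on $[m]$. A \emph{patch} is a finite partial map $\mu$
from nodes to $[m]$. Together they give each node $u$ a value. It is
$\mu(u)$ if this is defined, and otherwise the table entry for the
symbol of $u$ and the values of its arguments. The Herbrand model
$M_\mu$ makes an atom true when its value is $1$. The table supplies the
infinite behaviour needed in Example~\ref{ex:div}.

\begin{lemma}\label{lem:patch}
Let $P_1,P_2$ have at most $N$ locations each, and let
$m=2+|V|+3N2^{|V|}|V|!$. If exactly one of them halts on some Herbrand
model, then exactly one halts on $M_\mu$ for some table on $[m]$ and
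some patch $\mu$.
\end{lemma}

\begin{proof}
Say $P_1$ halts on $M$ and $P_2$ does not. Let $B$ be the finite set of
nodes that $P_1$ computes on $M$. It is closed under arguments. Only
finitely many nodes have all their arguments in $B$, and $P_2$ computes
each at most once. So from some moment on, every node computed by $P_2$
has an argument outside $B$, and is itself outside $B$.

From that moment, record at each step the location of $P_2$ and the set
of variables holding terms of $B$. Some record repeats within
$N2^{|V|}$ steps. Let $\pi$ be the execution up to its first occurrence,
and $\gamma$ the segment up to its second. The records are the same in
every round of $\gamma$ in $\pi\gamma\gamma\cdots$. Hence this execution
computes no node of $B$ after $\pi$.

Define a partial map $\rho$ on $V$ by $\rho(x)=y$ if $\gamma$ copies the
old value of $y$ to $x$, possibly with $y=x$. Replacing $\gamma$ by its
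$|V|!$-th power makes $\rho$ idempotent. Let $u_{j,t}$ be the node
computed at position $j$ of round $t$. At the start of round $t\ge2$, a
variable in the domain of $\rho$ holds a term computed in $\pi$ and
independent of $t$. Call such terms \emph{fixed}. Any other variable
holds $u_{j,t-1}$, with $j$ independent of $t$. So for $t\ge2$ each
argument of $u_{j,t}$ is either fixed or of the form
$u_{i,t-\epsilon}$ with $\epsilon\in\{0,1\}$, in a pattern independent
of $t$. By normality, at least one argument is not fixed.

Choose distinct values for the fixed terms and for the pairs
$(j,t\bmod3)$. Give a term $u_{j,t}$ the value of its pair. Give an atom
$u_{j,t}$ the value $1$ if $\gamma$ takes the true branch, and $2$
otherwise. We claim that one table produces these values for all
$t\ge2$. Suppose $u_{j,t}$ and $u_{j',t'}$ have the same symbol and the
same argument values. Their fixed arguments agree. Their other arguments
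have the forms $u_{i,t-\epsilon}$ and $u_{i,t'-\epsilon'}$ with
$\epsilon-\epsilon'\equiv t-t'\pmod 3$. So $\epsilon-\epsilon'$ is the
same number $e\in\{-1,0,1\}$ for all of them. Then
$u_{j,3}=u_{j',3-e}$, and normality gives $j=j'$ and $e=0$. The two
nodes therefore have the same value, which proves the claim.

Let $\mu$ prescribe the chosen values on the fixed terms and the nodes
$u_{j,1}$. Let it give the atoms of $B$ and of $\pi$ their truth values
in $M$. On $M_\mu$, program $P_1$ halts and $P_2$ follows
$\pi\gamma\gamma\cdots$.\qed
\end{proof}

\subsection{From Programs to Tree Generators}\label{sec:trees}

Fix a table. Let $h_i(\mu)$ be $1$ if $P_i$ halts on $M_\mu$, and $0$
otherwise. Put
\[
\delta(\mu)=\sum_{\nu\subseteq\mu}(-1)^{|\mu\setminus\nu|}
\bigl(h_1(\nu)-h_2(\nu)\bigr).
\]
By M\"obius inversion, $h_1=h_2$ if and only if $\delta=0$.

Add a node $\bot$, and regard it as the only argument of each nullary
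symbol. A \emph{graph} is a finite set of nodes that contains $\bot$, is
closed under arguments, and is labelled by numbers in $\{0,\dots,m\}$.
Let $G_\mu$ be the least graph containing the domain of $\mu$, labelled
by $\mu$ there and by $0$ elsewhere. Set $\delta(G_\mu)=\delta(\mu)$,
and $\delta(G)=0$ for all other graphs.

Let $\kappa=|V|+2$. A \emph{listing} of $G$ is a sequence of labelled
instructions $x:=s(\bar z)$ over $\kappa$ registers that computes each
node of $G$ exactly once, with its label, and computes nothing else.

\begin{lemma}\label{lem:listing}
One can construct a finite word automaton $\mathcal A$ with integer
weights that is zero on words other than listings, and such that
$\delta(G)$ is the sum of $\mathcal A(w)$ over the listings $w$ of $G$.
\end{lemma}

\begin{proof}
Fix a linear order on nodes. Suppose $P_i$ halts on $M_\nu$, where
$\nu\subseteq\mu$, without computing some node in the domain of $\mu$.
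Adding the least such node to $\nu$, or removing it, preserves the
execution and reverses the sign. These terms cancel. So we need only
count those $\nu$ for which $P_i$ halts after computing all nodes of
$G_\mu$ other than $\bot$.

A nondeterministic automaton first emits the instruction for $\bot$. It
then simulates $P_i$, keeping the values in $[m]$ of the variables. For
each computed node it chooses one of four options:
\begin{itemize}
\item the node is outside $G_\mu$;
\item it is in $G_\mu$ with label $0$;
\item it has label $a\in[m]$ and is patched by $\nu$;
\item it has label $a\in[m]$ and is not patched by $\nu$.
\end{itemize}
The last option has weight $-1$ and the others have weight $1$. The
automaton checks that arguments of nodes in $G_\mu$ are in $G_\mu$. It
also checks that each node of label $0$, except $\bot$, is an argument
of a later node of $G_\mu$. Both checks need only finitely many bits per
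held term.

For each node of $G_\mu$ it emits an instruction writing to the least
free register. The map from variables to registers is kept in the
state, so copies emit nothing. There are enough registers for the held
terms, $\bot$, and the new node.

The accepting paths that emit listings of $G_\mu$ correspond one to one
to the patches $\nu$ being counted, with the right signs. In particular
there are finitely many. So after useless states are removed there is no
silent cycle, and silent moves can be eliminated. Take the difference of
the automata for $P_1$ and $P_2$.\qed
\end{proof}

We next encode graphs by trees. Let $\Delta$ be the sum of
$\kappa^{\max(1,\mathrm{arity}(s))}$ over the symbols $s$. A
\emph{skeleton} of $G$ is a spanning tree with root $\bot$ in which the
parent of every other node is one of its arguments, and every node has
at most $\Delta$ children. A graph with a listing has a skeleton: take
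as parent the argument computed last. Indeed, all arguments of a child
of $v$ are then in registers just after $v$ is computed.

\begin{lemma}\label{lem:trees}
One can construct a tree generator with $K=\kappa\Delta+1$ slots such
that $F=0$ if and only if $\delta=0$. Moreover, if $\delta(G)\ne0$, then
every skeleton of $G$ can be ordered and labelled to give a tree $t$
with $F(t)\ne0$.
\end{lemma}

\begin{proof}
Fix a graph $G$, a listing, and a skeleton. The listing orders the nodes
in time and so defines threads. Order the children of each node with the
main child last, and let $\prec$ be the preorder of the resulting tree.

\emph{Types.}
The \emph{span} of a thread is the closed time interval from the
computation of the node it hangs from to that of its last node. For the
thread of the root it is the whole listing. A span contains the spans of
all threads hanging from it. At each moment of its span, either the
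latest node of the thread or the node it hangs from is in a register.
So at most $b=\kappa(\Delta+1)$ spans share a moment. Hence threads are
nested to depth at most $b$, and they can be coloured with $b$ colours
so that threads of one colour have disjoint spans. The \emph{type} of a
node is the sequence of colours of the threads from the root down to its
own thread.

On nodes of one type, $\prec$ agrees with time. This is clear within a
thread. Otherwise the two nodes lie in or below two distinct threads of
one colour that hang from a common thread. Their spans are disjoint, so
they hang from different nodes. The one hanging nearer the root comes
first, with its whole subtree, both in time and in $\prec$.

\emph{Groups.}
An \emph{arc} is a triple $(u,i,v)$ where $v$ is the $i$-th argument of
$u$. Call $u$ its source and $v$ its target. Group the arcs by $i$, the
types of $u$ and $v$, and the register of $v$. There is a computable
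bound on the number of groups. Each group is \emph{monotone}: its arcs
have distinct sources, and $u\prec u'$ implies $v\preceq v'$. To see
this, note that $u$ is computed before $u'$ and both read the same
register. So $v$ is computed no later than $v'$.

\emph{Decorations.}
A \emph{decoration} of a graph gives each node a letter from a finite
ranked alphabet $\Gamma$. The letter records:
\begin{itemize}
\item the symbol and the label of the node;
\item which argument is its parent, its position among its siblings, and
its number of children, which is the rank of the letter;
\item for each outgoing arc, its group, and whether the node is the
$\prec$-first source in that group with that target;
\item the groups in which the node is a target.
\end{itemize}
Here groups are just names from a fixed finite set. A decoration is
\emph{valid} if it describes an ordered skeleton, all groups are
monotone, and all recorded data are correct. Validity does not refer to
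a listing. We have shown that every skeleton of a graph with a listing
carries a valid decoration.

The labelled tree determines a validly decorated graph. For each group,
the recorded bits cut the sources, in the order $\prec$, into
consecutive blocks with a common target. By monotonicity, the $j$-th
block goes to the $j$-th target.

\emph{The generator.}
In a listing, an argument is the last earlier position that writes the
given register. The preorder of a tree is definable in monadic
second-order logic. So validity is a monadic second-order property of
decorated listings, and a deterministic finite automaton for it can be
constructed~\cite{Buchi}. Take its product with $\mathcal A$.

Use one slot for the root and a slot $(x,j)$ for each register $x$ and
$j\in[\Delta]$. Consider an instruction that writes $x$, has rank $r$,
and creates the $j$-th child of the node in register $y$. Turn it into a
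transition that closes $(y,j)$ and opens $(x,1),\dots,(x,r)$. The
instruction for $\bot$ closes the root slot instead. In a valid listing
this is always legal, since the old content of $x$ has no later
children. Thus $F(t)=\delta(G)$ if $t$ is the tree of a valid decoration
of $G$, and $F(t)=0$ if there is no such $G$.\qed
\end{proof}

\subsection{Few Values Suffice}\label{sec:few}

Let $z_1,\dots,z_\ell$ be blocks of commuting variables, all of the same
length. A polynomial $\varphi(z_1,\dots,z_\ell)$ is
\emph{$(W,K)$-narrow} if, for every $p<\ell$, it is a sum of at most $W$
products $\varphi'\varphi''$ of the following kind. The factor
$\varphi'$ involves only $z_1,\dots,z_p$. The factor $\varphi''$
involves only $z_{p+1},\dots,z_\ell$ and at most $K$ other blocks, which
may depend on the product. These other blocks will account for postponed
work, as in Example~\ref{ex:comb}.

\begin{lemma}\label{lem:few}
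Let $\varphi$ be a nonzero $(W,K)$-narrow polynomial over a field. There
is a colouring $c$ of $[\ell]$ with at most
$1+\lceil\log\ell\rceil\log\bigl(W(2\ell)^K\bigr)$ colours such that
$\varphi(y_{c(1)},\dots,y_{c(\ell)})$ is a nonzero polynomial in new
blocks $y_1,y_2,\dots$.
\end{lemma}

\begin{proof}
We use induction on $\ell$, over all fields. The case $\ell=1$ is
trivial. Split the blocks into a left and a right half. Regard the right
half as part of the field, and colour the left half by induction. Then
regard the left colours as part of the field, and colour the right half
with new colours. Both polynomials are narrow, so the result is a
nonzero polynomial $\psi$.

Now repeatedly identify an unmatched left colour with an unmatched right
colour, as long as $\psi$ stays nonzero. When this stops, let $a$ be the
smaller of the numbers of unmatched colours on the two sides. The total
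number of colours is $a$ plus the larger of the numbers used by the two
halves. It remains to prove $2^a\le W(2\ell)^K$. We may assume $a\ge1$.

Keep $a$ unmatched blocks $y_1,\dots,y_a$ on the left and $a$ unmatched
blocks $y'_1,\dots,y'_a$ on the right. Regard all others as part of the
field. Then $\psi(y;y')$ is nonzero, but vanishes under every
identification $y_i=y'_j$. Take new blocks $\xi_1,\dots,\xi_{2a}$. For
an $a$-element set $A\subseteq[2a]$, let $\xi_A$ list the corresponding
blocks in increasing order. In the matrix
$\bigl(\psi(\xi_A;\xi_B)\bigr)_{A,B}$, an entry is nonzero exactly when
$B$ is the complement of $A$. Its rank over the field of rational
functions is therefore $\binom{2a}{a}\ge2^a$.

On the other hand, narrowness at the middle writes $\psi$ as a sum of at
most $W$ products $\psi'(y)\,\psi''(y',y_I)$ with $|I|\le K$. For one
product, group the rows by the blocks substituted for $y_I$. There are
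at most $(2a)^K$ groups, each of rank at most one. Hence
$2^a\le W(2a)^K\le W(2\ell)^K$.\qed
\end{proof}

\subsection{Small Witnesses for Tree Generators}\label{sec:small}

An \emph{evaluator} of dimension $E$ is a rational weighted tree
automaton. It has a root weight $\iota(i)$ for each index $i\in[E]$, and
weights $H_a(i;i_1,\dots,i_r)$ for each $a\in\Gamma$ of rank $r$. Its
value $H(t)$ is the sum, over all assignments of indices to vertices, of
the root weight times the product of the weights of the vertices.

Run a generator and an evaluator together, storing an index in every
open slot. This gives a matrix $A$ and vectors $\alpha,\beta$ with
\begin{equation}\label{eq:product}
\langle H\rangle_j:=\sum_{|t|=j}F(t)H(t)=\alpha A^j\beta,
\qquad \dim A\le|Q|(E+1)^K .
\end{equation}

\begin{lemma}\label{lem:small}
There is a computable function $n_0(|Q|,K)$ with the following property.
Suppose that a smallest tree with $F(t)\ne0$ has $n\ge n_0$ vertices,
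and let $r=\lfloor n^{1/(2K)}\rfloor$. Then $\sigma(r)\le n^{3K+2}$.
\end{lemma}

\begin{proof}
Put
\[
W=n^{3K+2},\qquad
d=1+\bigl\lceil\log n\bigr\rceil\bigl\lceil\log(W(2n)^K)\bigr\rceil,
\qquad D=r(dK)^K .
\]
For fixed $K$, the number $(D+1)^K$ is at most $\sqrt n$ times a
polynomial in $\log n$. So we can compute $n_0\ge\max(3,2|Q|)$ such that
\begin{equation}\label{eq:gap}
|Q|(D+1)^K\le n\qquad\text{for all }n\ge n_0 .
\end{equation}
In particular $D\le n$. Assume for a contradiction that $\sigma(r)>W$.
We construct an evaluator $H$ of dimension at most $D$ with
$\langle H\rangle_n\ne0$. By minimality, $\langle H\rangle_j=0$ for all
$j<n$. Then \eqref{eq:product}, \eqref{eq:gap} and the Cayley--Hamilton
theorem give $\langle H\rangle_n=0$, a contradiction.

\emph{The invariant.}
Fix a tree $t$ of size $n$ with $F(t)\ne0$, and a run producing it. The
order of expansion defines threads. The thread of the root has
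\emph{level} $1$, and a thread hanging from level $i$ has level $i+1$.
Just before the last vertex of a thread is expanded, that thread and
each thread above it have an open slot. So all levels are at most $K$.
We may also assume that all ranks are at most $K$. Put $D_{K+1}=0$ and
$D_i=r+dKD_{i+1}$, so that $D_i\le D$.

We remove the threads of $t$ one at a time, from the bottom up. At each
stage there remains an upper part of $t$, with a \emph{hole} for every
maximal removed subtree. A hole left by a thread of level $i$ carries
its own evaluator of dimension $D_i$. These data define a combined
evaluator $H$. On a tree obtained by filling the holes, its value is the
product of the values of the fillings. On other trees it is zero. Its
indices are the remaining vertices and the indices of the holes'
evaluators, so its dimension is at most $n+nD$.

We maintain $\langle H\rangle_n\ne0$. Initially
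$\langle H\rangle_n=F(t)$. At the end there is one hole, and its
evaluator is the one we want.

All evaluators below have dimension at most $n^2+2n+1<n^3$. Unrolling
\eqref{eq:product} for $n$ steps, and adding a source and a sink,
expresses $\langle H\rangle_n$ as a sum over the paths of an acyclic
graph. This graph has at most $(n+1)|Q|n^{3K}+2\le W$ vertices.

Let $T=v_1,\dots,v_\ell$ be a remaining thread, of level $i$, from which
no remaining thread hangs. We remove it in two steps.

\emph{Step 1: use few evaluators along $T$.}
Let $z_p$ be a block of variables for the weights of $K$ evaluators of
dimension $D_{i+1}$. Use the $b$-th of them when the $b$-th child of
$v_p$ is a hole. Then $\langle H\rangle_n$ becomes a polynomial
$\varphi(z_1,\dots,z_\ell)$, which is nonzero by the invariant.

This polynomial is $(W,K)$-narrow. Every contributing path expands $v_p$
exactly once. Cut it just after that step, and group the paths by the
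vertex of the acyclic graph at the cut. Before the cut only
$z_1,\dots,z_p$ occur, since $v_{p+1}$ has not been expanded. After the
cut, one of these blocks can occur only if an index of one of its
evaluators is in an open slot at the cut. There are at most $K$ such
blocks, and the vertex at the cut determines them.

By Lemma~\ref{lem:few}, and since $\Q$ is infinite, there are rational
points $y_1,\dots,y_d$ and a colouring $c$ with
$\varphi(y_{c(1)},\dots,y_{c(\ell)})\ne0$.

\emph{Step 2: forget the positions along $T$.}
Introduce noncommuting variables $X_{a,j,e}$. Here $a\in\Gamma$,
$e\in[d]$, and $j$ is a child position of $a$, or $j=0$ if $a$ has rank
zero. The variable describes a vertex labelled $a$ whose $j$-th child
continues the thread. Each other child, at position $b$, is a hole
carrying the $b$-th evaluator of $y_e$. A word $u$ in these variables is
\emph{well formed} if it is nonempty and exactly its last letter has
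$j=0$. Let $H_u$ be the combined evaluator in which $T$ and its holes
are replaced by the thread and holes that $u$ describes. Put
\[
\Phi=\sum_{u\text{ well formed}}\langle H_u\rangle_n\,u .
\]
This is a polynomial, and Step 1 provides a nonzero coefficient.

It has an ABP of size at most $W$. Replace the indices of $T$ and its
holes by one index $*$ and the indices of the $dK$ evaluators in
$y_1,\dots,y_d$. Expanding a slot with index $*$ by $a$ chooses $j$ and
$e$ and contributes the factor $X_{a,j,e}$. It passes $*$ to child $j$
and starts the prescribed evaluators at the other children. Now unroll
the product with the generator as above. The thread is expanded from the
top down, so its variables occur in the right order on every path.

As $\sigma(r)>W$, there are rational $r\times r$ matrices for the
variables such that some entry $(p_0,p_1)$ of $\Phi$ is nonzero. Replace
$*$ by $r$ indices. Start in index $p_0$, use the matrix entries as
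weights along the thread, and use column $p_1$ at its last vertex.
Together with the $dK$ evaluators, this is an evaluator of dimension
$r+dKD_{i+1}=D_i$. Remove $T$ and put this evaluator in the new hole.
Then $\langle H\rangle_n$ is the chosen entry of $\Phi$, so the
invariant holds.\qed
\end{proof}

\subsection{Decision Procedure}

\begin{theorem}\label{thm:main}
Consider equivalence of memoizing programs without equality tests.
\begin{enumerate}
\item If Hypothesis H holds, the problem is decidable. In particular,
equivalence of liberal schemas is then decidable.
\item If the problem is undecidable for some fixed $\Sigma$ and $V$,
then there is a constant $c$ such that $\sigma(d)\le d^c$ for infinitely
many $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:normal}--\ref{lem:trees} give finitely many tree
generators, one for each table on $[m]$. The programs are equivalent
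exactly when all of them have $F=0$. Their number of slots can be taken
to be a number $K$ computed from $\Sigma$ and $V$ alone.

Let $c=4K(3K+2)$, and suppose that $\sigma(d)>d^c$ for all $d\ge d_1$,
where $d_1\ge2$. If $n\ge d_1^{2K}$ and
$r=\lfloor n^{1/(2K)}\rfloor$, then
\[
n^{3K+2}<(r+1)^{2K(3K+2)}\le r^c<\sigma(r).
\]
By Lemma~\ref{lem:small}, a nonzero $F$ is nonzero on a tree with fewer
than $\max(n_0,d_1^{2K})$ vertices. We compute $F$ on all such trees.

Under H we can compute $d_1$ from the input, which proves the first
part. If the conclusion of the second part fails, a suitable $d_1$
exists. For fixed $\Sigma$ and $V$ it is a constant of the
algorithm.\qed
\end{proof}

\section{Further Results}

\subsection{Comb Programs}

We now remove the hypothesis for programs like those of
Examples~\ref{ex:sum} and~\ref{ex:comb}. Regard a non-constant term as a
child of its first argument. The terms computed by an execution then
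form a forest. A term is \emph{$\ell$-deep} if a downward path with
$\ell$ edges starts at it.

\begin{definition}
A program is an \emph{$\ell$-comb program} if, in the forest of every
feasible execution, no term has two children with the same function
symbol, and all terms with two or more $\ell$-deep children lie on one
downward path.
\end{definition}

The first condition is automatic for unary functions. The parameter
$\ell$ allows short computations, such as $\cd{key}(y)$, at every cell.
Tests are unrestricted and may compare cells of different lists.

Call a tree a \emph{comb} if some root-to-leaf path, its \emph{spine},
contains all vertices with two or more children. We use two classical
facts~\cite{Neumann}. Free groups have total orders invariant under
multiplication on both sides. For a group with such an order, the formal
series over $\Q$ with well-ordered support form a division ring. Harju
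and Karhum\"aki~\cite{HK} applied these facts to a fixed number of tapes.
Here the number of tapes is unbounded.

\begin{lemma}\label{lem:comb}
It is decidable whether a tree generator has $F(t)=0$ for all combs $t$.
\end{lemma}

\begin{proof}
Let the generator also guess a spine, and allow only ranks zero and one
off it. Give the spine vertices the \emph{names} $1,2,\dots$. For the
vertex named $i$, write its letter and the position of its spine child
on a tape $(i,0)$. Write the path below each other child, at position
$j$, on a tape $(i,j)$. Letters on different tapes commute. A comb with
a spine is thus encoded injectively by a monomial. Let $F_m$ be the sum
of these monomials, with coefficients $F(t)$, over all spines with $m$
vertices. We must decide whether every $F_m$ is zero.

\emph{Coefficients.}
Take the direct sum of the free groups on the alphabets of all tapes.
Order it by total degree, and then lexicographically by tape, using one
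fixed order on the free group. Let $\mathbb D$ be the resulting division
ring. It contains every power series over finitely many tapes, because
such a series has finitely many monomials of each degree. A
\emph{renaming} is a strictly increasing map $\theta$ on names. It
preserves the order and so induces an embedding of $\mathbb D$ into
itself.

For a given $m$ we can test $F_m=0$. Its part of degree $j$ is
$\alpha A^j\beta$ for an explicit finite matrix $A$ over $\mathbb D$.
The left spans of $\alpha,\alpha A,\dots,\alpha A^j$ grow strictly until
they stabilize. So it suffices to check the degrees below $\dim A$.

\emph{Bounding the spine.}
A \emph{configuration} consists of a state and, for each slot, whether
it is closed, holds the next spine vertex, or belongs to a given tape.
Consider the run prefixes that end by expanding the $s$-th spine vertex,
where that vertex is not a leaf. Let $v_s$ be the vector, indexed by
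configurations, that sums their weighted monomials. It has finite
support and uses only names up to $s$. Renamings act on vectors through
both coefficients and configurations. Let $L_s$ be the left
$\mathbb D$-span of all $\theta v_{s'}$ with $s'\le s$. It is closed
under renamings.

Suppose $v_s\in L_{s-1}$, say $v_s=\sum_k\lambda_k\,\theta_kv_{s_k}$ with
all $s_k<s$. Given $p\ge1$, choose $p$ names larger than $s$ and all
$\theta_k(s_k)$. For each configuration in this equation, sum the
weighted monomials of the run suffixes that expand exactly $p$ more
spine vertices, using the chosen names in order. Multiply the equation
on the right by this column vector. We find that a renaming of
$F_{s+p}$ is a left linear combination of renamings of the
$F_{s_k+p}$. By induction, $F_1=\dots=F_s=0$ then implies that every
$F_m$ is zero. It remains to bound the first such $s$.

Order configurations by their largest name, then lexicographically by
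the names in their slots, and then by the remaining finite data. Use $0$
where there is no name. This is a well-order preserved by renamings.
The \emph{leading configuration} of a nonzero vector is the largest in
its support.

If $v_s\notin L_{s-1}$, subtract elements of $L_{s-1}$ to cancel the
leading configuration for as long as possible. We obtain an element of
$L_s$ whose leading configuration $c_s$ has names at most $s$ and leads
no element of $L_{s-1}$. As long as this continues, $c_s$ is not a
renaming of any earlier $c_{s'}$.

A configuration is described by a finite pattern, which includes the
relative order of its names, and by at most $K$ gaps between successive
names, starting from $0$. Increasing some gaps gives a renaming. By
Dickson's lemma there is no infinite sequence $c_1,c_2,\dots$ as above.
The sequences in which each $c_s$ has names at most $s$, and is not a
renaming of an earlier member, form a computable, finitely branching
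tree. By K\"onig's lemma it is finite, so we can compute its height.
This bounds the first $s$ with $v_s\in L_{s-1}$.\qed
\end{proof}

\begin{theorem}\label{thm:comb}
Given $\ell$ and two memoizing $\ell$-comb programs without equality
tests, it is decidable whether they are equivalent.
\end{theorem}

\begin{proof}
Construct the tree generators as in Theorem~\ref{thm:main}, and fix one.
Suppose $\delta(G)\ne0$. By the proof of Lemma~\ref{lem:listing}, all
terms of $G$ are computed by one feasible execution of one of the
programs. Fix a listing of $G$. Take as the parent of a term its first
argument, and as the parent of an atom its last computed argument. This
is a skeleton, since a term has at most one child for each function
symbol. Deleting all leaves $\ell+1$ times turns it into a comb or the
empty tree. By Lemma~\ref{lem:trees}, it suffices to test $F$ on trees
with this property.

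One round of deletion can be built into a generator. Let the letter of
each inner vertex record its leaf children. The new generator guesses
them when it expands the vertex, and checks the guesses later by silent
moves. Each silent move discharges one guess, so these moves have no
cycles and can be eliminated. The new tree determines the old one and
has the same weight. Do this $\ell+1$ times and apply
Lemma~\ref{lem:comb}. The finitely many trees that become empty are
checked directly.\qed
\end{proof}

\subsection{Synthesis from a Reference Implementation}

Suppose we are given a memoizing reference program and a grammar that
generates deterministic, non-recursive programs without equality tests.
We ask for a memoizing program in the grammar that is equivalent to the
reference.

\begin{corollary}
Under Hypothesis H, there is a procedure that finds such a program
whenever one exists. It decides existence if the grammar generates
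finitely many programs.
\end{corollary}

\begin{proof}
Enumerate the programs of the grammar. Test each with
Lemma~\ref{lem:normal} and Theorem~\ref{thm:main}.\qed
\end{proof}

\section{Related Work}\label{sec:related}

Coherence was introduced in~\cite{MMV}, and synthesis of coherent
programs from assertions was solved in~\cite{KMMMV}. Govind, Shoham and
Gurfinkel~\cite{GSG} gave a logical account of coherence and repaired
the verification argument for non-unary functions. These works reason
about one execution at a time. Equivalence relates two executions that
may visit the same terms in unrelated orders.

Equivalence of schemas is decidable for progressiveschemas~\cite{Paterson}, schemas with nonintersecting
loops~\cite{Lewis}, Sabelfeld's through schemas~\cite{Sabelfeld}, and
linear, free, liberal structured schemas~\cite{DHHHL}. See~\cite{DHL}
for further classes. The result closest to ours is the multitape theorem
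of Harju and Karhum\"aki~\cite{HK}, which Theorem~\ref{thm:comb} extends
to tapes created during the run. We take from it the passage to
multiplicities and the use of ordered groups. Worrell~\cite{Worrell}
reproved it using matrix identities. With a fixed number of tapes, he
needs only the degree bound for identities~\cite{AL}. In our argument
the dimension enters the number of states, which is why we need a size
bound. Arithmetizing read-once programs goes back to Blum, Chandra and
Wegman~\cite{BCW}.

The monotone groups of Lemma~\ref{lem:trees} are a kind of queue
layout~\cite{HR}. The rank argument in Lemma~\ref{lem:few} follows
Nisan's method~\cite{Nisan} and is close to the lower bounds for
multiples of $\prod_{i<j}(x_i-x_j)$ by Forbes, Shpilka, Tzameret and
Wigderson~\cite{FSTW}. Recursion on halves is standard in hitting sets
for read-once programs~\cite{FS}. Leading terms under increasing
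renamings, as in Lemma~\ref{lem:comb}, go back to Cohen~\cite{Cohen}.
Boja\'nczyk, Klin and Moerman~\cite{BKM} use chain conditions on
equivariant spaces for weighted register automata.

A bound of the conjectured strength is known for the number of monomials
of an identity~\cite{AJMR}. Recent work constructs explicit matrices on
which no small nonzero ABP vanishes~\cite{Lu}. Hypothesis H asks for
something different: the matrices need not be explicit, but their
dimension must be smaller than every fixed power of the size.

\section{Conclusions}

We reduced equivalence of equality-free memoizing programs to a lower
bound on matrix identities, and proved decidability outright for comb
programs. The lower bound is used at one point, Step 2 of
Lemma~\ref{lem:small}, where a thread must forget its position.

That step treats the rest of the tree as an arbitrary branching program
and ignores that it comes from a fixed finite generator. Using this
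uniformity might remove the hypothesis. We do not know whether it does,
and we do not claim that the hypothesis is necessary. Recursive programs
also remain open, since a stack can postpone unboundedly many traversals
at once.

\end{document}
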